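# Sharp Global Convergence of Projected Gradient Descent on Balls and Strongly Convex Sets: A Discrete and Continuous Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [S] proves that Projected Gradient Descent (PGD) converges locally at a linear rate when a convex, $M$-smooth function is minimized over a sufficiently small ball. We determine the global worst-case behavior of PGD for every radius, every feasible initial point, and every strongly convex constraint set. Let $\lambda>0$ be the multiplier at the solution and let $\kappa=M/\lambda$. **(I)** For arbitrary step sizes in $(0,2/M]$, we find the worst-case error after any number of iterations, up to absolute constants. It has two phases. The error first decays with half the local exponent and reaches the full exponent at relative distance of order $\kappa^{-1/2}$. A single instance on the ball attains the bound for all step sequences and all horizons. **(II)** We find the exact range of constant step sizes that guarantees global linear convergence. It extends beyond $2/M$, and it equals the range of local stability if and only if $\kappa\le4+2\sqrt2$. **(III)** We prove the bounds of (I) for the continuous-time limit of PGD, without second derivatives.

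## 1 Introduction

Norm constraints appear in adversarial attacks, trust-region methods and regularized learning. They lead to the optimization problem (OP)

$$\min_{\delta\in\mathcal K}\Phi(\delta),\tag{1}$$

where $\Phi:\mathbb R^d\to\mathbb R$ is convex and $M$-smooth. The main example of $\mathcal K$ is the Euclidean ball $\mathbb B(0,\epsilon)$. We allow any nonempty intersection of closed balls of radius $\epsilon$, which is called an *$\epsilon$-strongly convex set*. PGD is the iteration

$$\delta_{k+1}=\mathcal P_{\mathcal K}[\delta_k-\eta_k\nabla\Phi(\delta_k)],\qquad \delta_0\in\mathcal K.\tag{2}$$

Let $\delta^\triangle$ solve OP (1). As in [S], we assume that $\Phi$ has no critical point in $\mathcal K$. Put

$$\lambda=\|\nabla\Phi(\delta^\triangle)\|/\epsilon>0,\qquad \kappa=M/\lambda .$$

For the ball, $\lambda$ is the Lagrange multiplier.

The main theorem of [S] gives the contraction factor $C_2=\frac{2+3\eta M}{2+2U\eta M}$ on the ball. It requires $\epsilon<\|\nabla\Phi(0)\|/((U+1)M)$ with $U\ge2$, which forces $\kappa<1/2$. It also requires $\eta<1/(2M)$ and a starting point on the sphere close to $\delta^\triangle$.

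Stronger results are available elsewhere. Globally, quadratic growth gives the factor $(1+\eta\lambda)^{-1/2}$ (Necoara et al., 2019). Lipschitz estimates for the projection give $(1+\eta\lambda/2)^{-1}$ (Balashov & Golubev, 2012; Balashov, 2024). Locally, linearization gives $(1+\eta\lambda)^{-1}$, and stability holds when $\eta(M-\lambda)<2$; see Vu & Raich (2021) for least squares on the sphere.

For small $\eta\lambda$, the global and local exponents differ by a factor of two. These results do not say whether the slower rate ever occurs or how long it can last. Nor do they say whether a locally stable step size is globally safe. We answer all three questions.

**In the discrete-time scenario**, we show that for $\eta\le2/M$ the worst-case error from initial distance at most $r$ is, up to absolute constants,

$$r\,\min\Big\{(1+\eta\lambda)^{-k/2},\ \Big(1+\sqrt{1+\kappa}\,\frac r\epsilon\Big)(1+\eta\lambda)^{-k}\Big\}.$$

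The same law holds for varying steps. We also give the threshold for globally convergent step sizes in closed form.

**In the continuous-time scenario**, we show that PGD approaches the projected gradient flow uniformly on $[0,\infty)$. The flow obeys the same law, with $\exp(\lambda t)$ in place of $(1+\eta\lambda)^k$.

## 2 Preliminary and Outline

### 2.1 Preliminary

Write $\mathcal F_M$ for the convex functions on $\mathbb R^d$ with $M$-Lipschitz gradient, and $N_{\mathcal K}$ for the normal cone of $\mathcal K$.

**Definition 2.1.** Fix $\epsilon,M,\lambda>0$. A problem $(\mathcal K,\Phi)$, in any dimension, is *admissible* if $\mathcal K$ is $\epsilon$-strongly convex, $\Phi\in\mathcal F_M$, and $\|\nabla\Phi(\delta^\triangle)\|=\lambda\epsilon$. An *$r$-instance* is an admissible problem together with a point $\delta_0\in\mathcal K$ satisfying $\|\delta_0-\delta^\triangle\|\le r$.

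We use three standard facts.

- **(F1)** If $\mathcal K$ is $\epsilon$-strongly convex and $\nu\in N_{\mathcal K}(x)$ is a unit vector, then $\mathcal K\subset\mathbb B(x-\epsilon\nu,\epsilon)$. Equivalently, $\langle\nu,x-y\rangle\ge\|x-y\|^2/(2\epsilon)$ for all $y\in\mathcal K$ (Vial, 1983; Balashov et al., 2019, §2). In particular, an admissible problem has a unique solution.
- **(F2)** If $\Phi\in\mathcal F_M$, then $\|\nabla\Phi(x)-\nabla\Phi(y)\|^2\le M\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle$ (Nesterov, 2018, Theorem 2.1.5).
- **(F3)** Let $\mathcal C=\{u:\langle\nu_i,u\rangle\le0\text{ for all }i\}$ for finitely many vectors $\nu_i$. Then $\frac12\operatorname{dist}^2(\cdot,\mathcal C)\in\mathcal F_1$, and its gradient always lies in $\operatorname{cone}\{\nu_i\}$. If $z\in\mathcal C$, $v\in\operatorname{cone}\{\nu_i\}$ and $z\perp v$, then the gradient at $z+v$ is $v$. This is Moreau's decomposition.

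### 2.2 Outline

Sections 3 and 4 state the discrete and continuous results. Section 5 interprets them, and Section 6 gives two examples. Appendices A and B cover related work and limitations. The proofs are in Appendices C and D.

## 3 The Discrete-Time Scenario

For $0<r\le2\epsilon$ and a step sequence $(\eta_j)$, define

$$A_k=\prod_{j<k}(1+\eta_j\lambda),\qquad \chi=\sqrt{1+\kappa}\,\frac r\epsilon,\qquad \mathcal E_k=r\min\Big\{\frac1{\sqrt{A_k}},\frac{1+\chi}{A_k}\Big\}.$$

The choice $r=2\epsilon$ covers every feasible initial point.

**Theorem 3.1** (Upper and Lower Bounds). *Let $\epsilon,M,\lambda>0$ and $0<r\le2\epsilon$. Each inequality below holds for all $k\ge0$ and all step sequences in $(0,2/M]$. The instances in (b) and (c) depend on neither $k$ nor the steps.*

*(a) Every $r$-instance satisfies*

$$\|\delta_k-\delta^\triangle\|\le r\min\Big\{\frac1{\sqrt{A_k}},\frac{1+6\chi}{A_k}\Big\}\le6\,\mathcal E_k.\tag{3}$$

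*(b) Some $r$-instance on $\mathbb B(0,\epsilon)$, of dimension at most $4+4\log^2(1+\kappa)$, satisfies*

$$\|\delta_k-\delta^\triangle\|\ge\mathcal E_k/50 .$$

*(c) If $r\le\sqrt2\epsilon$, there are two $r$-instances on $\mathbb B(0,\epsilon)$ that satisfy, respectively,*

$$\|\delta_k-\delta^\triangle\|^2\ge\frac{r^2}{A_k}-\frac{30\epsilon^2}{\kappa}
\qquad\text{and}\qquad
\|\delta_k-\delta^\triangle\|\ge\frac r{A_k}\sqrt{1-\frac{r^2}{4\epsilon^2}} .\tag{4}$$

See the proof in Appendices C.1–C.3.

*Remark* 3.2. The first term in (3) is essentially known. The contributions are the second term, whose prefactor does not depend on the steps, and the matching lower bound. Part (c) shows that each term of (3) has the right leading constant in its own regime. The first is asymptotically exact when $r^2/A_k\gg\epsilon^2/\kappa$, and the second when $\chi\to0$.

We now allow longer steps. Define

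$$\eta^*=\begin{cases}\infty,&\kappa\le1,\\[1mm] \dfrac2{M-\lambda},&1<\kappa\le4+2\sqrt2,\\[3mm] \dfrac1\lambda\left(1-\sqrt{1-\dfrac4{1+\sqrt{1+2\kappa}}}\right)^{2},&\kappa>4+2\sqrt2.\end{cases}\tag{5}$$

**Theorem 3.3** (Exact Step-Size Threshold). *Let the step size be a constant $\eta>0$.*

*(a) If $\eta<\eta^*$, there is a constant $C$, depending only on $\eta M$ and $\eta\lambda$, such that every admissible problem and every $\delta_0\in\mathcal K$ satisfy*

$$\|\delta_k-\delta^\triangle\|\le C\left(\frac{\max\{1,\eta M-1\}}{1+\eta\lambda}\right)^k\|\delta_0-\delta^\triangle\|.$$

*The ratio in parentheses is less than one and cannot be lowered.*

*(b) If $\eta\ge\eta^*$, some admissible problem on a two-dimensional disc has a PGD trajectory that does not converge linearly. If $\eta>\eta^*$, the trajectory can be chosen to have period two.*

See the proof in Appendix C.4.

*Remark* 3.4. Multiplying the known projection estimate by the Lipschitz constant of the gradient step gives only the sufficient condition $\eta(M-\lambda/2)<2$. By Theorem 3.3, the local condition $\eta(M-\lambda)<2$ suffices globally exactly when $\kappa\le4+2\sqrt2$.

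## 4 The Continuous-Time Scenario

### 4.1 From PGD to the Flow

The ODE in [S] describes motion on the sphere. A global trajectory can also pass through the interior, so we use the projected gradient flow

$$\dot\delta(t)\in-\nabla\Phi(\delta(t))-N_{\mathcal K}(\delta(t))\quad\text{for a.e. }t,\qquad\delta(0)=\delta_0\in\mathcal K.\tag{6}$$

By Brezis (1973, Theorem 3.1), (6) has a unique Lipschitz solution in $\mathcal K$. Its right derivative is the element of least norm on the right-hand side. For the ball, at a boundary point with $\langle\delta,\nabla\Phi(\delta)\rangle\le0$, this element is $\epsilon^{-2}\langle\delta,\nabla\Phi(\delta)\rangle\delta-\nabla\Phi(\delta)$, the vector field of [S].

**Theorem 4.1.** *For every admissible problem and every $\delta_0\in\mathcal K$, PGD with constant step $\eta$ satisfies*

$$\lim_{\eta\to0}\ \sup_{k\ge0}\|\delta_k-\delta(k\eta)\|=0.$$

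### 4.2 Bounds in the Continuous Scenario

**Theorem 4.2.** *All parts of Theorem 3.1 hold for the flow (6), with $\delta(t)$ in place of $\delta_k$ and $\exp(\lambda t)$ in place of $A_k$. In particular, for every $t\ge0$, the supremum of $\|\delta(t)-\delta^\triangle\|$ over all $r$-instances lies between $1/50$ and $6$ times*

$$r\min\{\exp(-\lambda t/2),\ (1+\chi)\exp(-\lambda t)\}.$$

See the proofs of both theorems in Appendix D.

*Remark* 4.3. Theorem 4.4 of [S] is local, assumes $\Phi\in C^2$, and leaves the exponent and prefactor unspecified. Theorem 4.2 removes these restrictions.

## 5 Connections and Interpretations

Theorem 3.1 determines the iteration complexity. Let

$$\Psi(\tau)=\log(r/\tau)+\log\min\{r/\tau,\,1+\chi\}.$$

To guarantee error at most $\tau$ with a constant step $\eta\le2/M$, the condition $k\log(1+\eta\lambda)\ge\Psi(\tau/6)$ is sufficient. The condition $k\log(1+\eta\lambda)\ge\Psi(50\tau)$ is necessary. For the flow, replace the left-hand sides by $\lambda t$.

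The first term of $\Psi$ is the local prediction, and the second is the cost of the slow phase. At high accuracy and small $\eta\lambda$, this count is about half of the earlier global guarantees.

The two phases have a geometric explanation. Half of the local exponent comes from the normal vector at $\delta^\triangle$. The other half comes from the projection at the current iterate. An objective can remove the second half by keeping the iterates just inside the ball. To do so, its gradient must differ from $\nabla\Phi(\delta^\triangle)$ by about $\lambda\epsilon$. By (F2), this difference itself reduces the squared error at a speed of order $\lambda^2\epsilon^2/M$. The slowdown therefore ends when the squared error reaches order $\epsilon^2/\kappa$.

## 6 Examples

We report no numerical experiments. Both examples can be checked by hand.

**A cycle at a locally stable step size.** Take $\epsilon=\eta=1$, $\lambda=1/4$ and $M=20/9$. The worst local factor is $44/45<1$. Nevertheless, for the last objective in Appendix C.4, PGD alternates forever between $(5/8,\pm\sqrt{39}/8)$. Formula (5) gives $\eta^*=1$.

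**The constants of [S].** The hypotheses of [S] imply $\lambda>UM$, so $(1+\eta\lambda)^{-1}<C_2$. That paper also states a lower bound for each instance, with factor $C_3=\frac{2-3\eta M}{2+2U\eta M}$. This bound fails as stated. For $\Phi(\delta)=-100M\epsilon\,\delta^{(1)}$, $U=2$ and $\eta=1/(4M)$, we have $C_3=5/12$, whereas (3) gives error $O(26^{-k})$. The argument there replaces $\lambda$ by the smaller number $UM$ in the denominator of a lower bound.

## 7 Conclusion

On balls and strongly convex sets, the worst-case error of PGD with steps at most $2/M$ is $\mathcal E_k$ up to absolute constants. The flow follows the same law. A constant step guarantees global linear convergence exactly when it is below $\eta^*$. In both results, the ball already attains the worst case.

# Appendix

## A Related Work

### A.1 Optimization Methods

The idea that curvature of the constraint can replace strong convexity of the objective goes back to Levitin & Polyak (1966). For PGD it was developed by Dunn (1981), Balashov & Golubev (2012), Golubev (2013), Veliov & Vuong (2020) and Balashov (2024). Our Lemma C.1 is the projection estimate of Balashov and Golubev with two remainder terms retained. Inequality (11) is a known type of estimate, which for the ball reflects the Dunkl–Williams inequality.

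Vu & Raich (2021) obtain exact local rates and regions of convergence for constrained least squares. Balashov et al. (2019, Theorem 6) prove linear convergence of full-step Frank–Wolfe when $\kappa<1$. That method is formally the case $\eta=\infty$ of Theorem 3.3. Meng et al. (2024) found cycles below the local stability threshold in unconstrained logistic regression.

Luner & Grimmer (2024) develop computer-assisted worst-case analysis for strongly convex sets. Cortild & Ketels (2026) find exact proximal gradient rates under a Polyak–Łojasiewicz inequality, where the worst case has a single geometric rate. Our hard instance borrows two familiar ideas. Coordinates become active one at a time, as in Nemirovski & Yudin (1983), and the objective is a Moreau envelope, as in Drori & Teboulle (2014). We are not aware of an earlier version of the two-phase law or of the threshold (5).

### A.2 ODE and Optimization

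The flow (6) and its discretizations belong to the classical theory of monotone evolution equations (Brezis, 1973). The comparison argument in Appendix D is standard in that theory. The pairing of discrete and continuous bounds for OP (1) follows [S].

## B Limitation

The constants $6$ and $1/50$ are not optimized. The lower bound uses a dimension that grows like $\log^2\kappa$, and we do not determine the worst case in a fixed dimension. For $2/M<\eta<\eta^*$, the constant $C$ in Theorem 3.3 comes from compactness and is not explicit. The lower bounds concern PGD and its flow, not all first-order methods.

## C Proofs in the Discrete-Time Scenario

### C.1 Preliminaries for the Proof of the Bounds

Set

$$e=-\frac{\nabla\Phi(\delta^\triangle)}{\lambda\epsilon},\qquad x=e+\frac{\delta-\delta^\triangle}\epsilon,\qquad f(x)=\frac{\Phi(\delta)}{\epsilon^2}.$$

This change of variables preserves $M$, $\lambda$ and the step sizes. We may therefore assume that $\epsilon=1$, that the solution is the unit vector $e$, and that $\nabla f(e)=-\lambda e$. By (F1), $\mathcal K\subset\mathbb B:=\mathbb B(0,1)$.

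For $x\in\mathbb B$, write

$$u=x-e,\qquad D=\|u\|^2,\qquad p=-\langle e,u\rangle .$$

Then $D\le4$ and $D/2\le p\le\sqrt D$. The subscripts $k$ and $+$ refer to the $k$th and the next iterate. For one step of size $\eta$, put

$$s=\eta\lambda,\quad a=1+s,\quad \ell=\eta M=\kappa s,\quad G=\eta(\nabla f(x)-\nabla f(e)),\quad w=u-G.$$

The next iterate is $x_+=\mathcal P_{\mathcal K}[y]$, where $y=ae+w$. By (F2), $\|G\|^2\le\ell\langle G,u\rangle$. Hence

$$\|w\|^2\le D-(2/\ell-1)\|G\|^2.\tag{7}$$

**Lemma C.1.** *Let $w\in\mathbb R^d$ be arbitrary, $y=ae+w$ and $x_+=\mathcal P_{\mathcal K}[y]$. Put $m=\|y-x_+\|$, $b=1+m$ and $\theta=a-b$. Then*

$$\|w\|^2\ge abD_++s(2p_+-D_+)+\theta^2.\tag{8}$$

*Proof.* Write $y=x_++m\nu$, where $\nu$ is a unit normal at $x_+$. When $m=0$, all terms containing $\nu$ are absent. By (F1), $\langle\nu,u_+\rangle\ge D_+/2$. Adding $p_+\ge D_+/2$ gives $\langle\nu-e,u_+\rangle\ge D_+$, and so $\|\nu-e\|^2\ge D_+$.

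Since $w=u_++m\nu-se$,

$$\|w\|^2=D_++2m\langle\nu,u_+\rangle+2sp_++(s-m)^2+sm\|\nu-e\|^2.$$

This is at least $(1+m+sm)D_++2sp_++\theta^2$, which equals the right side of (8). $\square$

### C.2 Proof of the Upper Bound

Let $\ell\le2$, $g=\langle G,e\rangle$ and $\Delta=D-D_+$. From (7) and (8),

$$D\ge abD_++s(2p_+-D_+)+\theta^2+(2/\ell-1)g^2.\tag{9}$$

Since $b\ge1$, this gives

$$aD_+\le D,\qquad sD\le a\Delta,\qquad 2sp_++\theta^2\le\Delta.\tag{10}$$

Since $D_+\le4$, it also gives

$$D\ge(ab+\theta^2/4)D_+=\tfrac14(a+b)^2D_+\ge(1+s/2)^2D_+.\tag{11}$$

In particular, $a^2D_+\le4D$.

The squared distance need not contract by $a^{-2}$, because $b$ can be smaller than $a$. The following function does contract by that factor.

**Lemma C.2.** *Let $V=D\exp\big(p+(1+\kappa)D\big)$. Every step with $\ell\le2$ satisfies $a^2V_+\le V$.*

*Proof.* We may assume $D_+>0$. Put $R=\log(a^2D_+/D)$. We must show that

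$$R\le p-p_++(1+\kappa)\Delta .$$

Since $(\log)''\ge-1$ on $[1,\infty)$, Taylor's formula gives $\log(a/b)\le\theta/a+\theta^2/2$. Combining this with (9), (10) and $\log(1-v)\le-v$, we obtain

$$R\le\frac\Delta2+\frac\theta a-\frac{\theta^2+(2/\ell-1)g^2}{D}.\tag{12}$$

*Case $\ell\le1$.* Take the inner product of $G=u-u_+-m\nu+se$ with $e$. This gives $g\ge p_+-p+\theta$. Therefore

$$\theta/a=\theta-s\theta/a\le p-p_++g-s\theta/a.$$

Using $2/\ell-1\ge1/\ell$ and completing both squares,

$$R\le p-p_++\frac\Delta2+\Big(g-\frac{g^2}{\ell D}\Big)+\Big(-\frac{s\theta}a-\frac{\theta^2}D\Big)
\le p-p_++\frac\Delta2+\frac{\ell D}4+\frac{s^2D}{4a^2}.$$

By (10), $\ell D\le\kappa a\Delta=(\kappa+\ell)\Delta\le(\kappa+1)\Delta$ and $s^2D/a^2\le\Delta$. Thus $R\le p-p_++(1+\kappa/4)\Delta$.

*Case $1<\ell\le2$.* Now $1/s<\kappa$, so (10) gives $D/a\le\kappa\Delta$ and $p_+\le\kappa\Delta/2$. By (12),

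$$R\le\frac\Delta2+\frac D{4a^2}\le\Big(\frac12+\frac\kappa4\Big)\Delta\le p-p_++\Big(\frac12+\frac{3\kappa}4\Big)\Delta.\qquad\square$$

*Proof of Theorem 3.1(a).* By (10), $A_kD_k\le D_0$. This is the first bound.

Put $Y_j=(1+\kappa)D_j$, so that $Y_0\le\chi^2$. If $Y_J\le1$, then $p_J+Y_J\le2\sqrt{Y_J}$. Lemma C.2 then gives

$$A_k^2D_k\le A_J^2D_J\exp(2\sqrt{Y_J})\qquad(k\ge J).\tag{13}$$

If $Y_0\le1$, take $J=0$ and use $\exp(v)\le1+2v$ on $[0,1]$. We get $A_k\sqrt{D_k}\le(1+2\chi)r$.

Otherwise, let $J\ge1$ be the first index with $Y_J\le1$, or $J=\infty$ if there is none. For $j<J$,

$$A_j^2D_j\le D_0^2/D_j\le Y_0D_0.$$

If $J$ is finite, (11) gives $A_J^2D_J\le4Y_0D_0$. By (13), every $k$ then satisfies

$$A_k^2D_k\le4\exp(2)\,Y_0D_0\le36\chi^2r^2.\qquad\square$$

### C.3 Proof of the Lower Bound

Here $\mathcal K=\mathbb B$. Put

$$\sigma=2/\kappa,\qquad h_0=\min\{1,r^2/2\}\ge r^2/4,\qquad T_k=\sum_{j<k}s_j .$$

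The step restriction says that $s_j\le\sigma$. Since $\log(1+s)\ge s-s^2/2$,

$$A_k\ge(1-\sigma T_k/2)\exp(T_k).\tag{14}$$

Fix a unit vector $e_\circ\perp e$.

**Lemma C.3.** *If $\ell\le2$, $\langle G,e\rangle\ge0$ and $\langle G,e_\circ\rangle=0$, then $|\langle x_+,e_\circ\rangle|\ge|\langle x,e_\circ\rangle|/a$.*

*Proof.* By (7),

$$\|y\|^2=a^2+2a\langle w,e\rangle+\|w\|^2\le a^2-2ap+D\le a^2.$$

The gradient step preserves the $e_\circ$-coordinate. The projection divides it by $\max\{1,\|y\|\}\le a$. $\square$

**Step 1: a linear objective.** Take $f(x)=-\lambda\langle e,x\rangle$ and $x_0=(1-h_0)e+\sqrt{h_0(2-h_0)}\,e_\circ$. Then $D_0=2h_0\le r^2$, and Lemma C.3 gives

$$\sqrt{D_k}\ge\sqrt{h_0(2-h_0)}/A_k\ge r/(2A_k).$$

For $r\le\sqrt2$, the first inequality is the second bound in (4).

Suppose that $h_0\le6\sigma$. Then $\kappa r^2\le48$ and $\chi^2\le52$, so this instance proves (b). If also $r\le\sqrt2$, then $r^2\le24/\kappa$, and the first bound in (4) is trivial.

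From now on assume $h_0>6\sigma$. In particular, $\sigma<1/6$ and $\kappa>12$.

**Step 2: the hard objective.** Let $\Lambda=\log(h_0/(6\sigma))>0$ and take an integer $n\ge4\Lambda^2$. Put

$$\rho=\exp(-\Lambda/n)\ge\tfrac12,\qquad\gamma=\exp(-\Lambda^2/n)\ge\tfrac34,\qquad h_i=h_0\rho^i\quad(0\le i\le n).$$

Thus $h_n=6\sigma$. Set $h_{n+1}=0$.

Work in $\mathbb R^{n+3}$ with orthonormal basis $e,e_\circ,e_0,\dots,e_n$. Define $\omega_i\ge0$ by

$$\omega_0^2=1/h_0-1,\qquad\omega_i^2=1/h_i-1/h_{i-1}\quad(1\le i\le n).$$

Let $\nu_i=e_i+\omega_ie$ and $\mathcal C=\{u:\langle\nu_i,u\rangle\le0,\ 0\le i\le n\}$. The objective is

$$f(x)=-\lambda\langle e,x\rangle+\frac M4\operatorname{dist}^2(x-e,\mathcal C).$$

By (F3), $f\in\mathcal F_M$ and $\nabla f(e)=-\lambda e$, so the problem is admissible. Also $G\in\operatorname{cone}\{\nu_i\}$ at every point, so Lemma C.3 applies at every step.

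**Step 3: a reference curve.** For $0\le h\le h_0$, let

$$z(h)=-he+\sqrt{3\sigma}\,e_\circ+\sum_{i=0}^n\omega_i\min\{h,h_i\}e_i,\qquad\mathcal N(h)=\operatorname{cone}\{\nu_i:h_i\ge h\}.$$

We have $\langle\nu_i,z(h)\rangle=\omega_i(\min\{h,h_i\}-h)$. Hence $z(h)\in\mathcal C$ and $z(h)\perp\mathcal N(h)$. The cone $\mathcal N(h)$ grows as $h$ decreases.

Let $W(h)=1+\sum_{i:h_i>h}\omega_i^2$. It equals $1/h_i$ on $[h_{i+1},h_i)$. Away from the points $h_i$,

$$\psi(h):=W(h)e+z'(h)=\sum_{i:h_i>h}\omega_i\nu_i\in\mathcal N(h),\qquad\|\psi\|^2=(W-1)^2+(W-1)\le W^2.\tag{15}$$

Moreover, $\frac d{dh}\|z(h)\|^2=2hW(h)$, so $\|z(h_n)\|^2=3\sigma+h_n=\frac32h_n$. On $[h_n,h_0)$ we have $\rho\le hW(h)\le1$. Integration gives

$$\tfrac32h_n+2\rho(h-h_n)\le\|z(h)\|^2\le2h-3\sigma\qquad(h_n\le h\le h_0).\tag{16}$$

The left side is at least $\max\{h,\,2\rho h-3\sigma\}$.

Define $\mathcal T(h)=\int_h^{h_0}W$ and $T^*=\mathcal T(h_n)$. For $h\in[h_n,h_0]$, the value $\mathcal T(h)$ lies between $\rho\log(h_0/h)$ and $\log(h_0/h)$. Since $(1-\rho)\Lambda\le\Lambda^2/n$, it follows that

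$$h\ge\gamma h_0\exp(-\mathcal T(h)),\qquad T^*\le\Lambda\le1/(6\sigma).\tag{17}$$

**Step 4: PGD follows the curve.** Start at $x_0=e+z(h_0)$. By (16), $D_0\le r^2$. Whenever $T_k\le T^*$, define $\hat h_k\in[h_n,h_0]$ by $\mathcal T(\hat h_k)=T_k$.

**Lemma C.4.** *The point $x_0$ is feasible. If $T_k\le T^*$, then $x_k=e+z(\hat h_k)+v_k$ with $v_k\in\mathcal N(\hat h_k)$ and $\|v_k\|\le\sigma$.*

*Proof.* Let $h\in[h_n,h_0]$, $v\in\mathcal N(h)$ and $\|v\|\le\sigma$. By (16) and $v\perp z(h)$,

$$\|e+z(h)+v\|^2=1-2h+\|z(h)\|^2+2\langle e,v\rangle+\|v\|^2\le1-\sigma+\sigma^2\le1.$$

So every point of the stated form is feasible. The claim holds at $k=0$ with $v_0=0$.

Suppose that it holds at $k$ and that $T_{k+1}\le T^*$. By (F3), $\eta_k\nabla f(x_k)=-s_ke+(s_k/\sigma)v_k$. Since $\int_{\hat h_{k+1}}^{\hat h_k}W=s_k$,

$$x_k-\eta_k\nabla f(x_k)=e+z(\hat h_{k+1})+v_{k+1},\qquad v_{k+1}=\Big(1-\frac{s_k}\sigma\Big)v_k+\int_{\hat h_{k+1}}^{\hat h_k}\psi .$$

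By (15) and $s_k\le\sigma$, we have $v_{k+1}\in\mathcal N(\hat h_{k+1})$ and $\|v_{k+1}\|\le(\sigma-s_k)+s_k=\sigma$. The new point is feasible, so the projection leaves it unchanged. $\square$

**Step 5: proof of (b).** Take $n=\lceil4\Lambda^2\rceil$. Since $\Lambda\le\log\kappa$, the dimension is as claimed.

If $T_k\le T^*$, then (14) and (17) give $A_k\ge\frac{11}{12}\exp(T_k)$. By Lemma C.4, (16) and (17),

$$D_k\ge\|z(\hat h_k)\|^2\ge\hat h_k\ge\frac34\cdot\frac{11}{12}\cdot\frac{h_0}{A_k}\ge\frac{r^2}{6A_k}\ge\frac{\mathcal E_k^2}6.$$

If $T_k>T^*$, let $N<k$ be the last index with $T_N\le T^*$. Then $T_N\ge T^*-\sigma$. By (14), and by (17) at $h=h_n$,

$$A_N\ge\frac{11}{12}\cdot\frac56\cdot\frac34\cdot\frac{h_0}{h_n}\ge\frac{h_0}{2h_n}.$$

Lemma C.4 gives $\langle x_N,e_\circ\rangle^2=3\sigma=h_n/2$. Applying Lemma C.3 from step $N$ onward,

$$A_k^2D_k\ge\frac{h_n}2A_N^2\ge\frac{h_0^2}{8h_n}=\frac{\kappa h_0^2}{96}\ge\frac{\kappa r^4}{1536}\ge\frac{\chi^2r^2}{41^2}.$$

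The last inequality uses $\kappa>12$. Finally, $\chi^2\ge2\kappa h_0>24$, so $1+\chi\le1.21\chi$. Therefore $\sqrt{D_k}\ge(1+\chi)r/(50A_k)\ge\mathcal E_k/50$.

**Step 6: the first bound in (4).** Now $2h_0=r^2\le2$. Take $n$ large enough that $\rho\gamma\ge1-\sigma$.

If $T_k\le T^*$, then Lemma C.4, (16) and (17) give $D_k\ge\rho\gamma r^2\exp(-T_k)-3\sigma$. If $T_k>T^*$, then (17) gives $\rho\gamma r^2\exp(-T_k)\le2h_n=12\sigma$. In both cases,

$$D_k\ge\rho\gamma r^2\exp(-T_k)-12\sigma\ge r^2\exp(-T_k)-14\sigma.$$

By (14) and $T_k\le A_k$, we have $\exp(-T_k)\ge1/A_k-\sigma/2$. Hence $D_k\ge r^2/A_k-15\sigma$, and $15\sigma=30/\kappa$. This completes the proof of Theorem 3.1. $\square$

### C.4 Proof of Theorem 3.3

**Step 1: the meaning of $\eta^*$.** Let

$$\phi_1(s)=1+\frac2s,\qquad\phi_2(s)=\frac2s+\frac2{(2-\sqrt s)^2}\quad(s<4),$$

and set $\phi_2(s)=\infty$ for $s\ge4$. We have $\phi_2(s)\le\phi_1(s)$ exactly when $s\le\bar s:=(2-\sqrt2)^2$. Also $\phi_2$ decreases strictly on $(0,1]$. So $\phi=\min\{\phi_1,\phi_2\}$ decreases continuously and strictly from $\infty$ to $1$, and $\phi(\bar s)=4+2\sqrt2$.

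The equation $\phi_1(s)=\kappa$ gives $s=2/(\kappa-1)$. With $P=\sqrt s(2-\sqrt s)$, the equation $\phi_2(s)=\kappa$ reads $\kappa P^2+4P=8$. On $(0,\bar s]$ it gives $P=4/(1+\sqrt{1+2\kappa})$ and $\sqrt s=1-\sqrt{1-P}$.

Thus $\eta<\eta^*$ if and only if $\kappa<\phi(s)$. This always holds when $\ell\le2$, and in that range part (a) follows from Theorem 3.1.

Assume from now on that $\ell>2$. Put $\beta=\ell/2-1$ and $q=\ell-1=1+2\beta$. Then $\eta<\eta^*$ is equivalent to

$$2\beta<s\qquad\text{and}\qquad4\beta<s(1+\sqrt\beta)^2.\tag{18}$$

The first inequality says that $q<a$.

**Step 2: reduction to the ball.**

**Lemma C.5.** *For every $y\in\mathbb R^d$, $\ \|\mathcal P_{\mathcal K}[y]-e\|\le\|\mathcal P_{\mathbb B}[y]-e\|$.*

*Proof.* For $\|y\|\le1$, this is nonexpansiveness. Let $\|y\|>1$, use the notation of Lemma C.1, and put $c=1-D_+/2$. We must show that $\langle y,e\rangle\le c\|y\|$.

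The proof of that lemma gives $\langle x_+,e\rangle\le c$ and $\langle\nu,e\rangle\le c$. Hence $\Gamma:=bc-\langle y,e\rangle\ge0$. It also gives $\|y-e\|^2=\|u_++m\nu\|^2\ge bD_++m^2$. Therefore

$$\|y\|^2=\|y-e\|^2+2\langle y,e\rangle-1\ge b^2-2\Gamma.$$

Since $1<\|y\|\le b$, we get $0\le b-\|y\|\le2\Gamma/(b+\|y\|)\le\Gamma$. As $c\le1$, this yields $c(b-\|y\|)\le\Gamma$, which is the claim. $\square$

**Step 3: strict decrease.** The inequality $\|G\|^2\le\ell\langle G,u\rangle$ is equivalent to

$$\|w+\beta u\|\le(1+\beta)\|u\|.\tag{19}$$

In particular, $\|w\|\le q\|u\|$.

**Lemma C.6.** *Assume (18). If $e+u\in\mathbb B$, $u\ne0$ and $w$ satisfies (19), then $\|\mathcal P_{\mathbb B}[ae+w]-e\|<\|u\|$.*

*Proof.* Suppose not. The solutions $w$ of (19) form a ball containing $0$, and $\mathcal P_{\mathbb B}[ae]=e$. After scaling $w$ toward $0$, we may assume that $D_+=D$.

Apply Lemma C.1 with $\mathcal K=\mathbb B$. It gives $\|w\|^2\ge abD+\theta^2$. Since $\|w\|^2\le q^2D<a^2D$, we have $1\le b<a$ and $\theta>0$.

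For the ball, $y=bx_+$, so $w=bu_+-\theta e$. Moreover, $\|u+u_+\|\ge p+p_+\ge D$, which gives $2\langle u,u_+\rangle\ge D^2-2D$. Thus

$$2\langle w,u\rangle=2b\langle u,u_+\rangle+2\theta p\ge bD^2-2bD+\theta D.$$

Squaring (19) gives $\|w\|^2+2\beta\langle w,u\rangle\le(1+2\beta)D$. Insert the two lower bounds, divide by $D$, and use $\theta^2/D+\beta bD\ge2\theta\sqrt{\beta b}$. The result is

$$H(b):=ab-1+\beta(a-3b-2)+2(a-b)\sqrt{\beta b}\le0 .$$

The function $H$ is concave on $[1,a]$. By (18),

$$H(1)=s(1+\sqrt\beta)^2-4\beta>0,\qquad H(a)=(a+1)(s-2\beta)>0 .$$

So $H>0$ on $[1,a]$, a contradiction. $\square$

**Step 4: the rate.** Lemma C.1 gives $abD_+\le\|w\|^2$ and $a/b\le1+|\theta|\le1+\|w\|$. Under (19), for any $\mathcal K$, it follows that

$$\|u_+\|\le\frac qa\,\|u\|\sqrt{1+q\|u\|}.\tag{20}$$

Consider the ratio $\|\mathcal P_{\mathbb B}[ae+w]-e\|/\|u\|$ over the pairs $(u,w)$ in Lemma C.6. Only the span of $e,u,w$ matters, so we may take $d=3$. By (20), the ratio is bounded away from one when $\|u\|$ is below a small constant. The pairs with $\|u\|$ at least that constant form a compact set. On that set the ratio is continuous and less than one.

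The supremum $Q$ of the ratio is therefore less than one, and it depends only on $\ell$ and $s$. By Lemma C.5, every admissible problem satisfies $\|u_k\|\le2Q^k$. Iterating (20),

$$\|u_k\|\le\exp\Big(\frac q{1-Q}\Big)\Big(\frac qa\Big)^k\|u_0\|.$$

**Step 5: a quadratic example.** On the unit disc, let $e=(1,0)$ and

$$f(x)=-\lambda x^{(1)}+\tfrac M2(x^{(2)})^2.$$

The gradient step sends a point $(c,S)$ of the circle with $c\ge0$ to $(c+s,-qS)$, which lies outside the disc. So for $S\neq0$,

$$S_+^{-2}=1+\frac{(c+s)^2}{q^2S^2}\le1+\frac{a^2}{q^2}S^{-2}.$$

Starting from $(0,1)$, we obtain

$$D_k\ge S_k^2\ge\Big(\sum_{j=0}^k(a/q)^{2j}\Big)^{-1}.$$

There are three cases.

- If $q<a$, then $D_k\ge(1-q^2/a^2)(q/a)^{2k}$. So the ratio in (a) cannot be lowered.
- If $q=a$, then $D_k\ge1/(k+1)$. So convergence is not linear.
- If $q>a$, take $c=s/(q-1)\in(0,1)$. Then $(c+s,-qS)=q(c,-S)$, which gives an orbit of period two.

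**Step 6: a cycle with inactive projection.** Suppose that the second inequality in (18) fails. Then $s<4$ and

$$\ell\ge\ell':=2+\frac{2s}{(2-\sqrt s)^2}.$$

Put $D=2\sqrt s-s\in(0,1]$ and $S=\sqrt{D-D^2/4}$. Define

$$u^\pm=(-D/2,\pm S),\qquad G^\pm=(s,\pm2S).$$

The points $e+u^\pm$ lie on the unit circle. Direct calculation gives

$$\langle G^\pm,u^\pm\rangle=\sqrt s\,(2-\sqrt s)^2,\qquad\|G^\pm\|^2=2\langle G^\pm,u^\pm\rangle+2s^{3/2}=\ell'\langle G^\pm,u^\pm\rangle.$$

Hence $z^\pm=u^\pm-G^\pm/\ell'$ satisfies

$$\langle G^\pm,z^\pm\rangle=0,\qquad\langle G^\mp,z^\pm\rangle=-4S^2(1-2/\ell')\le0.$$

Let $\mathcal C=\{u:\langle G^+,u\rangle\le0,\ \langle G^-,u\rangle\le0\}$ and

$$f(x)=-\lambda x^{(1)}+\frac{\ell'}{2\eta}\operatorname{dist}^2(x-e,\mathcal C).$$

By (F3), this problem is admissible, and $\eta\nabla f(e+u^\pm)=-se+G^\pm=(0,\pm2S)$. PGD therefore exchanges $e+u^+$ and $e+u^-$.

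If $\eta\ge\eta^*$, one of the inequalities in (18) fails, so Step 5 or Step 6 applies. If $\eta>\eta^*$, one of them is strictly reversed, and the example has period two. This proves (b). $\square$

## D Proofs in the Continuous-Time Scenario

Return to the original variables and let $L=\max_{\mathcal K}\|\nabla\Phi\|$.

**Lemma D.1.** *PGD with constant step $\eta$ satisfies $\|\delta_k-\delta(k\eta)\|^2\le6L^2k\eta^2$.*

*Proof.* Let $X(t)\in\mathcal K$ be the piecewise linear path with $X(j\eta)=\delta_j$. On $(j\eta,(j+1)\eta)$ we have $\dot X=-\nabla\Phi(\delta_j)-n_j$, where $n_j\in N_{\mathcal K}(\delta_{j+1})$ and $\|n_j\|\le L$. Both $\|X-\delta_j\|$ and $\|X-\delta_{j+1}\|$ are at most $\eta L$.

For almost every $t$, write $\dot\delta=-\nabla\Phi(\delta)-n(t)$ with $n(t)\in N_{\mathcal K}(\delta)$. Monotonicity of $\nabla\Phi$ and the definition of the normal cone give

$$\begin{aligned}
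\langle X-\delta,\nabla\Phi(\delta)-\nabla\Phi(\delta_j)\rangle&\le\langle X-\delta_j,\nabla\Phi(\delta)-\nabla\Phi(\delta_j)\rangle\le2\eta L^2,\\
-\langle X-\delta,n_j\rangle&\le-\langle X-\delta_{j+1},n_j\rangle\le\eta L^2,\\
\langle X-\delta,n(t)\rangle&\le0.
\end{aligned}$$

Adding these inequalities yields $\frac d{dt}\|X-\delta\|^2\le6\eta L^2$. Integrate from $0$ to $k\eta$. $\square$

*Proof of Theorem 4.2.* The case $t=0$ is the case $k=0$ of Theorem 3.1. Fix $t>0$, take $\eta=t/k$, and let $k\to\infty$. Then $A_k\to\exp(\lambda t)$, and $\delta_k\to\delta(t)$ by Lemma D.1. The instances in Theorem 3.1 do not depend on $\eta$ or $k$. Every inequality of that theorem therefore passes to the limit. $\square$

*Proof of Theorem 4.1.* Fix $T>0$ and let $\eta\le2/M$. For $k\eta\le T$, Lemma D.1 bounds the difference by $L\sqrt{6\eta T}$. For $k\eta>T$, Theorems 3.1 and 4.2 bound it by

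$$2\epsilon(1+\eta\lambda)^{-T/(2\eta)}+2\epsilon\exp(-\lambda T/2).$$

Let $\eta\to0$ and then $T\to\infty$. $\square$
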